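# The exponential cost of replacing derivatives by inexact function values in multidimensional global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the worst-case cost of global search when derivatives have to be replaced by function values that contain errors. The minimized function has an $L$-Lipschitz gradient on $\mathbb R^N$, $N\ge3$, and a global minimizer in the unit cube. Its values are computed with arbitrary errors of size at most $\eta$, and the required accuracy is $\varepsilon\le L/(4N^2)$. Let $s=\eta/\varepsilon\le1/4$, and let $1/V$ be the volume of a ball of radius $2\sqrt{\varepsilon/L}$. Up to factors polynomial in $N$, the optimal number of trials is shown to be $Ve^{O(Ns)}$ with gradients, $Ve^{N\sqrt s+O(Ns)}$ for randomized methods using values only, and $Ve^{\Theta(Ns^{1/3})}$ for deterministic methods using values only. Hence, for every sufficiently small fixed $s>0$, gradients and randomization each save a factor exponential in $N$. The exponential advantage of derivatives is also shown to vanish, in the worst case and for $s=O(1/N)$, on the non-smooth reduced functions of the nested scheme.

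**Keywords:** multiextremal optimization; Lipschitz gradient; numerical derivatives; inexact function values; randomized search; lower bounds; dimensionality reduction

## 1. Introduction

Consider the global optimization problem

$$\varphi^*=\varphi(z)=\min\{\varphi(y):y\in\mathbb R^N\},\tag{1}$$

where a global minimizer $z$ is known to lie in $D=[0,1]^N$ and

$$\|\nabla\varphi(y)-\nabla\varphi(x)\|\le L\|y-x\|,\qquad x,y\in\mathbb R^N,\tag{2}$$

in the Euclidean norm. A *trial* may be executed at any point $y\in\mathbb R^N$. It returns $\widehat\varphi(y)$, where $\widehat\varphi$ is a fixed unknown Borel function with

$$|\widehat\varphi(y)-\varphi(y)|\le\eta,\qquad y\in\mathbb R^N.\tag{3}$$

Errors of this kind arise from discretization or from stopping an inner iteration. Repeating a trial does not reduce them.

Condition (2) underlies many global search methods with derivatives [7,10,20]. Gergel and Goryachih [11] replaced the derivatives by numerical estimates and combined the resulting method with the nested reduction scheme. In their experiments nothing was lost by this replacement, and they left the effect of the non-smoothness of the reduced functions for further study. Their work raises a general question: can function values take the place of derivatives in multidimensional global search, and at what cost?

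The classical theory does not settle this question. Optimal strategies are known for Lipschitz functions [22] and for smooth univariate classes [25]. For fixed $N$ and exact values, the optimal number of trials under (2) has order $\varepsilon^{-N/2}$, with or without derivatives or randomization [16,17]. This makes gradients appear useless [5]. However, the standard upper and lower estimates differ by a factor exponential in $N$, and the question lies inside this gap.

For convex minimization and for finding stationary points, exact values are weaker than gradients by polynomial factors [13,24]. Inexact values have been studied in gradient estimation [6] and in approximately convex minimization, where efficient algorithms [4,18] and superpolynomial lower bounds [18,21] are known. Those bounds do not give the factor by which errors multiply the already exponential cost of global search.

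A method knows $L,\eta,\varepsilon$ and must output a point $y$ with $\varphi(y)\le\varphi^*+\varepsilon$. Denote the least number of trials that suffices for every pair $(\varphi,\widehat\varphi)$ by

- $n_{\rm det}$ for deterministic methods;
- $n_{\rm ran}$ for randomized methods with success probability at least $1/2$;
- $n_{\rm grad}$ for deterministic methods whose trials also return $\nabla\varphi(y)$.

Let $\omega_N$ be the volume of the unit ball, and put

$$R=2\sqrt{\varepsilon/L},\qquad V=\frac1{\omega_NR^N},\qquad s=\frac\eta\varepsilon .$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. The main result is the following.

**Theorem 1.1:** *Let $N\ge3$ and $\varepsilon\le L/(4N^2)$. If $0\le s\le1/4$, then*

$$\tfrac13V\le n_{\rm grad}\le N^CVe^{CNs},\tag{4}$$

$$\tfrac13Ve^{N\sqrt s}\le n_{\rm ran}\le N^CVe^{N\sqrt s+CNs},\tag{5}$$

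$$cVe^{cNs^{1/3}}\le n_{\rm det}\le N^CVe^{CNs^{1/3}}.\tag{6}$$

*If $1/4\le s<1/2$, then*

$$\tfrac13V(\tfrac12-s)^{-N/2}\le n_{\rm ran}\le n_{\rm det}\le C(N\ln N)V(\tfrac12-s)^{-N/2}.\tag{7}$$

Three consequences follow under the same assumptions.

1. For every sufficiently small fixed $s>0$, both $n_{\rm ran}/n_{\rm grad}$ and $n_{\rm det}/n_{\rm ran}$ grow exponentially in $N$.
2. Values alone achieve the cost $N^{O(1)}V$ if and only if $s=O((\ln N/N)^3)$ for deterministic methods, and if and only if $s=O((\ln N/N)^2)$ for randomized ones.
3. For $1/4\le s<1/2$, no processing of the values improves on a plain covering search by more than a factor $O(N\ln N)$.

Section 2 describes the algorithms, and Section 3 proves their convergence conditions and the upper estimates. Section 4 proves the lower estimates. Section 5 treats the nested scheme.

## 2. Global search algorithms utilizing inexact values

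From now on, lengths are measured in units of $R$ and values in units of $4\varepsilon$. Thus

$$L=1,\qquad\varepsilon=\tfrac14,\qquad\eta=\tfrac s4,\qquad D=[0,a]^N,\qquad a\ge N,\qquad V=a^N/\omega_N>6 .$$

Every algorithm below outputs the trial point with the least observed value. By (3), it succeeds once some trial falls in the set

$$A=\{y:\ 4(\varphi(y)-\varphi^*)\le1-2s\}.\tag{8}$$

By Rogers' theorem [19], $\mathbb R^N$ has a covering by equal balls of density at most $CN\ln N$. Averaging over its translations and using $(a+2)^N\le e^2a^N$, we find that for $0<r\le1$ the cube $D$ is covered by at most

$$C(N\ln N)Vr^{-N}\tag{9}$$

balls of radius $r$. Their centres will be called an *$r$-net*.

*Plain Search* (PS) executes trials at all points of a $\sqrt{1/2-s}$-net.

*Multistart Descent* (MD) uses gradient estimates with Euclidean error at most $\zeta<\sqrt{1-2s}$. Its rules are as follows.

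**Rule 1.** Take an $r$-net with $r=(1-1/N)(\sqrt{1-2s}-\zeta)$.

**Rule 2.** From each point $y_0$ of the net make $T=\lfloor\log_2N\rfloor+1$ steps $y_{j+1}=y_j-g_j$, where $g_j$ is the estimate of $\nabla\varphi(y_j)$. Execute a trial at every $y_j$.

**Rule 3.** If gradients are unavailable and $s>0$, estimate them as follows. Put $k=\lceil Ns^{1/3}\rceil$ and $h=\sqrt{2\eta}$. Divide the coordinates into $\lceil N/k\rceil$ blocks of size at most $k$. In the subspace of each block choose at most $5^k$ unit vectors such that every unit vector of the subspace is within $1/2$ of a chosen one. As the estimate at $y$ take any $g$ satisfying

$$\left|\langle g,u\rangle-\frac{\widehat\varphi(y+hu)-\widehat\varphi(y-hu)}{2h}\right|\le h\tag{10}$$

for all chosen vectors $u$.

The *Tethered Walk* (TW) is randomized and is defined for $N^{-2}\le s\le10^{-3}$. Put

$$\beta=N/\sqrt s,\qquad r^2=1-\sqrt s-3s-3/N,\tag{11}$$

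so that $\beta\le N^2$ and $r^2\ge1/2$.

**Rule 1.** Draw $\lceil60NVr^{-N}\rceil$ independent uniform points in $[-1,a+1]^N$. Apply Rules 2 and 3 to each such point $x$.

**Rule 2.** Put $\widehat G(y)=(1-1/N)\widehat\varphi(y)+\frac12\|y-x\|^2$, and draw $y_0$ from the normal law $\mathcal N(x,I/(4\beta))$.

**Rule 3.** Make $T=\lceil C_0N^6e^{N\sqrt s/2}\rceil$ steps, where $C_0$ is a sufficiently large absolute constant. At step $j$ draw $y'$ from $\mathcal N(y_j,I/(2\beta N))$. Set $y_{j+1}=y'$ with probability

$$\tfrac12\min\{1,e^{-\beta(\widehat G(y')-\widehat G(y_j))}\},$$

and set $y_{j+1}=y_j$ otherwise.

**Notes.** 1. The block construction in MD is a standard way to approximate a ball by a polytope; compare [8].

2. Random walks for nearly log-concave densities go back to [2] and were used for approximately convex minimization in [4]. Densities with an added quadratic term are used for sampling in [15]. The new ingredient here is Lemma 3.3, which yields the sharp coefficient of $N\sqrt s$ in (5).

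## 3. Convergence conditions

We use the interpolation theorem of Wells [23] in the form of [3, Proposition 3.2 and Theorem 3.4]. Numbers $f_x$ and vectors $g_x$, given on a finite set, are the values and gradients of a function on $\mathbb R^N$ with 1-Lipschitz gradient if and only if

$$4(f_y-f_x)\le2\langle g_x+g_y,y-x\rangle+\|y-x\|^2-\|g_y-g_x\|^2\tag{12}$$

for all ordered pairs. One such function is $\operatorname{conv}(Q+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$, where conv denotes the convex envelope and

$$Q(y)=\min_x\{f_x+\langle g_x,y-x\rangle+\tfrac12\|y-x\|^2\}.$$

Since $\min Q+\frac12\|\cdot\|^2$ is convex, this function is bounded below by

$$\min Q=\min_x\{f_x-\tfrac12\|g_x\|^2\};\tag{13}$$

compare [9]. As $\nabla\varphi(z)=0$, condition (12) also gives

$$4(\varphi(y)-\varphi^*)\le2\|y-z\|^2-\|y-\nabla\varphi(y)-z\|^2.\tag{14}$$

**Theorem 3.1:** *For $s<1/2$, both PS and MD execute a trial in $A$.*

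**Proof:** For PS this follows from $\varphi(y)-\varphi^*\le\frac12\|y-z\|^2$.

For MD put $\rho=\sqrt{1-2s}$ and $r_j=\|y_j-z\|$, and consider a start with $r_0\le(1-1/N)(\rho-\zeta)$. If $y_j\notin A$, then (14) gives

$$\|y_j-\nabla\varphi(y_j)-z\|^2\le2r_j^2-\rho^2\le(2r_j-\rho)^2 .$$

The first inequality also shows that $2r_j\ge\rho$. Hence $r_{j+1}\le2r_j-\rho+\zeta$, that is,

$$\rho-\zeta-r_{j+1}\ge2(\rho-\zeta-r_j).$$

If $y_0,\dots,y_{T-1}$ all lay outside $A$, then $\rho-\zeta-r_T\ge2^T(\rho-\zeta)/N>\rho-\zeta$. This contradicts $r_T\ge0$. ∎

**Lemma 3.2:** *System (10) has a solution, and every solution satisfies $\|g-\nabla\varphi(y)\|\le4s^{1/3}$.*

**Proof:** The difference quotient deviates from $\langle\nabla\varphi(y),u\rangle$ by at most $h/2+\eta/h=h$, so the gradient is a solution. For any solution $g$, we therefore have $|\langle g-\nabla\varphi(y),u\rangle|\le2h$ for all chosen $u$. Each block of $g-\nabla\varphi(y)$ thus has norm at most $4h$. There are at most $2s^{-1/3}$ blocks, and $h^2=s/2$. ∎

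To analyse TW, move the origin to $z$ and put

$$f=(1-1/N)(\varphi-\varphi^*),\qquad G(y)=f(y)+\tfrac12\|y-x\|^2 .$$

The function $G$ is $1/N$-strongly convex and has a 2-Lipschitz gradient. Let $p_x$ be the probability density proportional to $e^{-\beta G}$, and let $\tau=N/\beta=\sqrt s$.

**Lemma 3.3:** *Let $x$ be uniform on the sphere $\|x\|=t>0$, and let $y$ have conditional density $p_x$. Then*

$$4\,\mathbb Ef(y)\le t^2+\tau+\frac\tau N+\frac{\tau^2}{8t^2}.\tag{15}$$

**Proof:** Put

$$m(x)=\mathbb E(y\mid x),\qquad\xi=y-m,\qquad v=\mathbb E\|\xi\|^2,\qquad d^2=\mathbb E\|m-x\|^2 .$$

Integration by parts gives $\mathbb E(\nabla G(y)\mid x)=0$ and $\mathbb E\langle\nabla G(y),\xi\rangle=\tau$. In the decomposition

$$y-\nabla f(y)=(2m-x)+b,\qquad b=2\xi-\nabla G(y),$$

the vector $b$ has zero conditional mean. Moreover,

$$\mathbb E\|b\|^2\ge2\,\mathbb E\langle b,\xi\rangle-\mathbb E\|\xi\|^2=3v-2\tau .$$

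Inequality (14) holds for $f$ as well. Taking expectations and using $2\|m\|^2-\|2m-x\|^2=\|x\|^2-2\|m-x\|^2$, we obtain

$$4\,\mathbb Ef(y)\le t^2-2d^2+2\tau-v.\tag{16}$$

It remains to bound $v$ from below. The densities $p_x$ form an exponential family with parameter $\beta x$. Hence $m$ is smooth and its Jacobian is $\beta\operatorname{Cov}(y\mid x)$. This matrix is positive semidefinite, so its trace is at least the tangential divergence $\operatorname{div}_Sm$ on the sphere. The divergence theorem on the sphere gives

$$\beta v\ge\mathbb E\operatorname{div}_Sm=\frac{N-1}{t^2}\,\mathbb E\langle x,m\rangle\ge(N-1)\Big(1-\frac dt\Big).$$

Thus $v\ge\tau-\tau/N-\tau d/t$. Substitute this into (16) and use $\tau d/t-2d^2\le\tau^2/(8t^2)$. ∎

We also need the spectral gap estimate of Andrieu, Lee, Power and Wang [1, Theorem 1]. Let $p\propto e^{-U}$, where $U\in C^2$ and $\lambda I\preceq\nabla^2U\preceq\Lambda I$ with $\lambda>0$. Let $\kappa$ be the density of $\mathcal N(0,I/(\Lambda N))$. Then for all $u\in L^2(p)$,

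$$\mathcal E_p(u):=\frac14\iint\min\{p(y),p(y')\}\,\kappa(y'-y)\,(u(y)-u(y'))^2\,dy\,dy'\ge\frac{c\lambda}{\Lambda N}\operatorname{Var}_pu.\tag{17}$$

This extends to $\lambda$-strongly convex $U$ with $\Lambda$-Lipschitz gradient, because mollification preserves $\lambda,\Lambda$ and approximates $U$ uniformly.

**Theorem 3.4:** *For $N^{-2}\le s\le10^{-3}$, TW executes a trial in $A$ with probability at least $1/2$.*

**Proof:** We first show that a suitable point $x$ is likely to be drawn. For $r/2\le t\le r$, formulas (11) and (15) give $4\,\mathbb Ef(y)\le1-2s-2/N$. The set $A$ contains $\{4f\le1-2s-1/N\}$, and $f\ge0$. By Markov's inequality, the mean of $p_x(A)$ over each of these spheres is at least $1/N$.

Call $x$ *good* if $\|x\|\le r$ and $p_x(A)\ge1/(2N)$. At least a fraction $1/(2N)$ of each sphere is good, so the good points have volume at least $\omega_Nr^N/(4N)$. They all lie in the cube of Rule 1, whose volume is at most $e^2a^N$. Hence Rule 1 misses them with probability at most $e^{-2}<1/4$.

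Fix a good $x$ and write $p=p_x$. If $u$ vanishes on $A$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_pu\ge p(A)\int u^2p$. By (17) with $\lambda=\beta/N$ and $\Lambda=2\beta$,

$$\mathcal E_p(u)\ge cN^{-3}\int u^2p .$$

The walk is reversible with respect to $\widehat p\propto e^{-\beta\widehat G}$ and has Dirichlet form $\mathcal E_{\widehat p}$. By (3), the supremum and infimum of $\widehat p/p$ differ by a factor of at most $e^{2\beta\eta}=e^{N\sqrt s/2}$. Comparing the integrands, as in Holley and Stroock [12], gives

$$\mathcal E_{\widehat p}(u)\ge\gamma\int u^2\widehat p,\qquad\gamma=cN^{-3}e^{-N\sqrt s/2},$$

for all $u$ vanishing on $A$. The walk stays in place with probability at least $1/2$, so its transition operator is positive semidefinite. Consequently the operator of the walk killed on $A$ has norm at most $1-\gamma$ in $L^2(\widehat p)$. If $\nu$ is the density of $y_0$, then

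$$\mathbb P(y_0,\dots,y_T\notin A)\le e^{-\gamma T}\sup(\nu/\widehat p).\tag{18}$$

To bound the supremum, note that $\|\nabla G(x)\|=\|\nabla f(x)\|\le1$. Smoothness and strong convexity then give

$$G(y)\le G(x)+\tfrac14+2\|y-x\|^2,\qquad\int e^{-\beta G}\le e^{-\beta G(x)+\beta N/2}(2\pi N/\beta)^{N/2}.$$

Therefore $\nu/p\le(4N)^{N/2}e^{\beta N/2+\beta/4}$, and $\sup(\nu/\widehat p)\le e^{CN^3}$. For sufficiently large $C_0$, the right-hand side of (18) is at most $1/4$. ∎

**Proof of the upper estimates in Theorem 1.1:** PS and (9) give (7). MD with $\zeta=0$ gives (4).

A method for a larger error bound also works for a smaller one. We may therefore replace $s$ by $\max\{s,N^{-2}\}$ in (5) and by $\max\{s,N^{-3}\}$ in (6), which changes the estimates by constant factors. If now $10^{-3}<s\le1/4$, PS uses at most $C(N\ln N)2^NV$ trials, and this suffices for both.

Let $s\le10^{-3}$. In MD take $\zeta=4s^{1/3}$, so that $\sqrt{1-2s}-\zeta\ge1-5s^{1/3}\ge e^{-10s^{1/3}}$. Each gradient estimate takes at most $2N5^k$ trials, and (6) follows from (9).

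In TW, formula (11) gives $r^{-N}\le Ce^{N\sqrt s/2+CNs}$. Multiplying the number of walks by $T+1$ gives (5). ∎

Taking $\zeta=s$ in MD shows that (4) also holds when the gradients have errors of norm up to $sLR$ in the original units.

## 4. Lower estimates of the number of trials

The estimate for randomized methods uses the classical hidden well, with its outer part masked by the errors. For $b>0$ put

$$w_b(t)=\begin{cases}t^2/2-b^2/4,&0\le t\le b/2,\\-(b-t)^2/2,&b/2\le t\le b,\\0,&t\ge b.\end{cases}$$

Since $|w_b''|\le1$ and $0\le w_b'(t)/t\le1$, the function $w_b(\|y-z\|)$ has a 1-Lipschitz gradient.

**Theorem 4.1:** *Let $r(s)=1-\sqrt s$ for $s\le1/4$, and $r(s)=\sqrt{1/2-s}$ for $1/4\le s<1/2$. Then $n_{\rm ran}\ge\frac13Vr(s)^{-N}$ and $n_{\rm grad}\ge\frac13V$.*

**Proof:** Take $b>1$, draw $z$ uniformly from $D$, and put

$$\varphi(y)=w_b(\|y-z\|),\qquad\widehat\varphi=\min\{\varphi+\eta,-\eta\}.$$

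Condition (3) holds. Moreover, $\widehat\varphi=-\eta$ outside a ball about $z$ whose radius $r_b$ tends to $r(s)$ as $b\downarrow1$.

Fix the random choices of a method with $n$ trials, and run it on the constant answer $-\eta$. The method can succeed on $\varphi$ only if $z$ is within $r_b$ of a trial point of this run or within $b$ of its output. Averaging gives $(nr_b^N+b^N)/V\ge1/2$. Now let $b\downarrow1$ and use $V>6$.

The gradient vanishes outside the well, so the same argument with exact values applies to $n_{\rm grad}$. ∎

Against a deterministic method the function itself can be adapted to the trial points. The key fact is that a random sphere meets the trial set almost tangentially: between nearby trial points, the distance to its centre changes slowly. Small errors can then conceal a comparatively large radial derivative.

**Lemma 4.2:** *Let $0<\delta\le10^{-5}$, and let $X\subset\mathbb R^N$ have at most $\frac18Ve^{N\delta/2}$ points. There is $z\in D$ such that $q(y)=\|y-z\|^2$ has the following properties:*

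1. *$q(x)\ge1-\delta$ for all $x\in X$;*
2. *if $x,y\in X$, $q(x)\le1+10\delta$ and $\|y-x\|<\sqrt\delta$, then $|q(y)-q(x)|\le13\sqrt\delta\,\|y-x\|$.*

**Proof:** Put $M=\lceil e^{12N\delta}\rceil$. For each $x\in X$ fix a set $S(x)$ of $M$ nearest other points of $X$, taking all of them if there are fewer. Draw $z$ uniformly from $D$ and consider three events.

(a) Property 1 fails. This has probability at most $|X|(1-\delta)^{N/2}/V\le1/8$.

(b) More than $M$ points of $X$ satisfy $q\le1+23\delta$. The expected number of such points is at most $M/8$, so this has probability at most $1/8$.

(c) For some $x\in X$ and $y\in S(x)$,

$$q(x)\le1+10\delta\quad\text{and}\quad|\langle x-z,y-x\rangle|>6\sqrt\delta\,\|y-x\| .$$

For a fixed pair, these points $z$ form two caps. Each cap lies in a ball of squared radius $1+10\delta-36\delta$. Hence (c) has probability at most $2|X|Me^{-13N\delta}/V\le1/2$.

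Choose $z$ for which none of the events occurs, and let $q(x)\le1+10\delta$. If $y\in S(x)$ and $\|y-x\|<\sqrt\delta$, then

$$|q(y)-q(x)|\le2|\langle x-z,y-x\rangle|+\|y-x\|^2\le13\sqrt\delta\,\|y-x\| .$$

Suppose some point of $X\setminus(S(x)\cup\{x\})$ were at distance less than $\sqrt\delta$ from $x$. Then so would be all $M$ points of $S(x)$. By the last inequality they would satisfy $q\le1+23\delta$, as does $x$, and (b) would occur. This proves property 2. ∎

**Theorem 4.3:** *Let $0<s<1/2$ and $\delta=\min\{s^{1/3}/12,\,10^{-5}\}$. Then $n_{\rm det}\ge\frac1{16}Ve^{N\delta/2}$.*

**Proof:** Run a deterministic method on the constant answer $0$. Let $X$ consist of its trial points and its output. Since $n_{\rm det}\ge1$, it suffices to show that the method fails on some function if $|X|\le\frac18Ve^{N\delta/2}$. Take $z$ and $q$ from Lemma 4.2, and put

$$\ell=13\delta^{3/2},\qquad\text{so that}\qquad\ell\le\delta/8,\qquad2\ell^2=338\delta^3\le\eta .$$

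*Step 1: a function with a radial slope.* Define $\Psi\in C^1[0,\infty)$ by requiring that $\Psi'=\delta$ on $[0,1+\delta]$, that $\Psi'$ be affine on $[1+\delta,1+10\delta]$, and that $\Psi=0$ on $[1+10\delta,\infty)$. Let $\psi=\Psi\circ q$. Almost everywhere, the eigenvalues of its Hessian are $2\Psi'$ and $2\Psi'+4q\Psi''$. They lie in $[-4(1+10\delta)/9,\,2\delta]$, so $\nabla\psi$ is $1/2$-Lipschitz.

The restriction of $\psi$ to $X$ is $\ell$-Lipschitz. Indeed, by property 1 its values lie in $[-11\delta^2,0]$, which settles pairs at distance at least $\sqrt\delta$. For a closer pair, either both values are zero or property 2 applies, and $|\Psi'|\le\delta$.

*Step 2: removing the values while keeping the slope.* Extend $\psi|_X$ to a bounded $\ell$-Lipschitz function $H_0$ on $\mathbb R^N$, and form its Lasry–Lions regularization [14]

$$H(y)=\sup_u\inf_v\Big\{H_0(v)+\tfrac18\|u-v\|^2-\tfrac14\|u-y\|^2\Big\}.$$

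The function $H(y)+\frac14\|y\|^2$ is a supremum of affine functions and is convex. The function $H(y)-\frac14\|y\|^2$ has the form $\sup_u\{J(u)-\frac18\|u-2y\|^2\}$ with $J$ concave, and so it is concave. Thus $\nabla H$ exists and is $1/2$-Lipschitz.

Both the infimum and the supremum preserve the Lipschitz constant $\ell$. The first lowers values by at most $2\ell^2$, and the second raises them by at most $\ell^2$. Hence $\|\nabla H\|\le\ell$ and $|H-H_0|\le2\ell^2$.

For $x\in X$ put

$$f_x=\psi(x)-H(x),\qquad g_x=2\Psi'(q(x))(x-z)-\nabla H(x).$$

These are the values and gradients of $\psi-H$, whose gradient is 1-Lipschitz. They therefore satisfy (12) on $X$. Also $|f_x|\le2\ell^2$ and $\|g_x\|\le3\delta$.

*Step 3: inserting the minimum.* At the point $z\notin X$ prescribe

$$f_z=-\tfrac14-4\ell^2,\qquad g_z=0 .$$

We check (12) for both orders of the pair $x,z$, writing $q=q(x)$.

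If $q\ge1+\delta$, then $q(1+4\Psi'(q))\ge1+\delta$. Otherwise the same inequality follows from property 1, because $(1-\delta)(1+4\delta)\ge1+\delta$. Using $2\sqrt q\le1+q$, we get

$$\begin{aligned}q+2\langle g_x,x-z\rangle-\|g_x\|^2&\ge q(1+4\Psi'(q))-\ell(1+q)-9\delta^2\\&\ge(1-\ell)(1+\delta)-\ell-9\delta^2\\&\ge1+\delta/2\ \ge\ 1+24\ell^2\ \ge\ 4(f_x-f_z).\end{aligned}$$

For the opposite order,

$$q-2\langle g_x,x-z\rangle-\|g_x\|^2=\|x-z-g_x\|^2-2\|g_x\|^2\ge-18\delta^2\ge4(f_z-f_x).$$

Wells' theorem now provides a function $\varphi$ with these data and a 1-Lipschitz gradient. By (13), it attains its global minimum at $z\in D$.

Define $\widehat\varphi=0$ on $X$ and $\widehat\varphi=\varphi$ elsewhere. Condition (3) holds since $2\ell^2\le\eta$. The method repeats its run, and the value at its output exceeds $\varphi^*$ by at least $1/4+2\ell^2>\varepsilon$. ∎

Theorems 4.1 and 4.3 give all the lower estimates of Theorem 1.1, since $(1-\sqrt s)^{-N}\ge e^{N\sqrt s}$ and $\delta\ge10^{-5}s^{1/3}$. The case $s=0$ of (6) follows from Theorem 4.1. All the hard functions have a minimizer in $D$, so the lower estimates also hold for minimization restricted to $D$.

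## 5. Nested dimensionality reduction scheme

The nested scheme eliminates a variable by one-dimensional minimization. The outer levels then work with the reduced function

$$\widetilde\varphi(y)=\min_{0\le t\le a}\varphi(y,t),\qquad y\in\mathbb R^N .$$

Its values are inexact because the inner search has finite accuracy. As observed in [11], it may also be non-smooth. We keep the units of Section 2 and count trials of $\widetilde\varphi$.

**Theorem 5.1:** *Consider the reduced functions of all $\varphi$ with 1-Lipschitz gradient on $\mathbb R^{N+1}$ and a global minimizer in $D\times[0,a]$.*

1. *For $s<1/2$, PS minimizes each of them to accuracy $\varepsilon$ using at most $C(N\ln N)2^{N/2}V(1-2s)^{-N/2}$ inexact values.*
2. *Every method with success probability at least $1/2$ needs at least $\frac132^{N/2}V$ trials in the worst case, even if a trial returns the exact value of $\widetilde\varphi$ and all its derivatives that exist at the point.*

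**Proof:** If $(z,t^*)$ is a global minimizer, then $\widetilde\varphi(y)\le\varphi(y,t^*)\le\varphi^*+\frac12\|y-z\|^2$. This is the only property used by PS.

For the second statement take $b>1$ with $(1+\sqrt2)b<3\le a$, and put

$$\varphi(y,t)=\frac{b^2}4+w_b(|t|)+w_{\sqrt2b}\big(\|(y-z,\,t-a)\|\big).$$

The last two terms have disjoint supports, so the gradient is 1-Lipschitz. The global minimizer is $(z,a)$, and

$$\widetilde\varphi(y)=\min\{0,\ \tfrac12\|y-z\|^2-b^2/4\}.$$

This function vanishes outside the ball of radius $b/\sqrt2$ about $z$, and a successful output must lie in that ball. The averaging argument of Theorem 4.1 gives $n+1\ge\frac122^{N/2}V$. ∎

Thus, for $s=O(1/N)$, derivatives of the reduced functions save at most a factor $O(N\ln N)$ in the worst case. On smooth functions they save a factor $2^{N/2}/N^{O(1)}$ over PS, by (4). This is consistent with the observation in [11] that exact derivatives brought no advantage within the nested scheme.

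## 6. Conclusion

Under the assumptions of Theorem 1.1, a small relative error $s$ in the function values raises the logarithm of the cost of global search, per variable, by $O(s)$ when gradients are available. Without gradients it rises by $\sqrt s+O(s)$ for randomized methods and by $\Theta(s^{1/3})$ for deterministic ones. Each statement holds up to a term $O(\ln N/N)$. For small fixed $s>0$, therefore, no scheme of numerical differentiation replaces the gradient at polynomial cost.

These are worst-case results for a known constant $L$ and systematic errors. The absolute constants have not been optimized, and no claim is made about performance in small dimensions. The sharp coefficient of $Ns^{1/3}$ remains open. It is also open whether the lower estimate $V(1-\sqrt s)^{-N}$ is the exact exponential rate of randomized search throughout $0<s<1/4$.
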